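\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_p}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{The critical dimension for testing a mean without normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test $H_0:\mu=0$ against an arbitrary set of alternatives, using $n$ observations in $\R^d$ whose covariance matrix is bounded by the identity. We ask when every alternative that can be detected from Gaussian data can also be detected under this second-moment condition alone, with a sample of the same order. This is the case if and only if $d=O(n^2)$. For $d=o(n^2)$ even the constant in the Gaussian sample size is preserved. Beyond the threshold there are alternatives which are detected from $n(n^2/d)^{\gamma}$ Gaussian observations, for any fixed $\gamma<1/6$, although under the second-moment condition no test based on $n$ observations is appreciably better than guessing. For composite null hypotheses the critical dimension is $n^{1+o(1)}$. The main tool is an interpolation theorem for functions of low degree along random lines over a finite field.
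\end{abstract}

\section{Introduction}
A central aim in testing a high-dimensional mean is to do without normality and without conditions linking the dimension $d$ to the sample size $n$. Bai and Saranadasa \cite{Bai} and Chen and Qin \cite{ChenQin} pursued it with statistics built from the Euclidean norm. Ferger \cite{Ferger} shows that the bootstrap test based on $n\|\overline X_n\|^2$ has the correct asymptotic level under a second moment, however fast $d$ grows, if the observations are truncations of i.i.d.\ random elements of $l^2$. This is a statement about level. For power, the norm is in general not the right statistic, because the best test depends on the structure of the alternative. Optimal tests for structured alternatives have been developed mainly in the Gaussian shift model: see Ingster and Suslina \cite{Ingster} for smooth signals, Donoho and Jin \cite{DonohoJin} for sparse ones, Addario-Berry et al.\ \cite{Addario} for combinatorial ones, and Abdalla, Paouris and Vershynin \cite{Abdalla} for general sets of directions. It is therefore natural to ask whether second moments suffice to achieve Gaussian power against every alternative, with no growth condition on $d$.

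Several known cases point to a positive answer. Against the complement of a ball, the statistic of Chen and Qin attains the Gaussian separation rate in every dimension. Against a shift in one unknown coordinate, medians of means attain it until $d$ is exponential in $n$. In estimation, Lugosi and Mendelson \cite{LM} obtain Gaussian accuracy in the Euclidean norm from second moments in every dimension. The effect of heavy tails has also been studied for higher criticism (Delaigle, Hall and Jin \cite{Delaigle}), change points (Li et al.\ \cite{Li}), constrained estimation (Peng, Prasadan and Neykov \cite{Peng}) and estimation in $l^p$-norms (Aden-Ali et al.\ \cite{AdenAli}). These works concern particular alternatives or losses. They do not say in which dimensions the Gaussian model is a reliable guide for all testing problems.

We show that a growth condition is unavoidable, and that it is exactly
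$$
 d=O(n^2).
$$
By Theorem \ref{upper}, dropping normality costs at most a factor of order $1+(d/n^2)^{1/2}$ in the sample size, whatever the alternative. Our main result, Theorem \ref{lower}, shows that for some alternatives it costs at least the factor $(d/n^2)^{\gamma}$, for any fixed $\gamma<1/6$, as soon as $d/n^2$ exceeds a constant. For example, in dimension $d=n^9$ there is an alternative which is detected from a single Gaussian observation, whereas $n$ non-Gaussian observations are useless. The observations in these examples have constant norm, and their coordinates are bounded by a function of $d/n^2$. So the failure is not caused by outliers. Corollary \ref{critical} states the resulting equivalence. Theorem \ref{composite} shows that the critical dimension drops to $n^{1+o(1)}$ if the null hypothesis may be composite as well.

The upper bound is the easier half. It compares the classical chaos expansions of Gaussian and Poisson functionals (see Last and Penrose \cite{Last}). The underlying fact, that multilinear statistics have variances determined by two moments, is used for estimation by Zhou, Li and Zhang \cite{Zhou}.

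For the lower bound we index the coordinates by the points of $\F^l$ and let the mean encode a function $f:\F^l\to\F$. An observation shows $f$ on one random line. As far as the covariance matrix can tell, the $p$ points of the line are independent, and a Gaussian observation with the same mean is worth about $p$ independent looks at $f$. But if $f$ has degree $r\ll p$ on the line, the actual observation reveals only $r+1$ values. To reach the threshold $n^2$ we must keep $p$ bounded as $n$ grows. We must also show that the lines reveal nothing about the hypothesis until two of them meet. This is the purpose of Proposition \ref{interpolation}.

Some ingredients come from coding theory and algebra. Lines with directions in a small pseudorandom set were used by Ben-Sasson et al.\ \cite{BSVW}, and our function spaces are relatives of the lifted codes of Guo, Kopparty and Sudan \cite{Guo}. Lemma \ref{dimension} is a Hilbert series argument in the manner of Golod and Shafarevich and of Fr\"oberg \cite{Froberg}. To our recollection, large spaces of functions that are affine along a sparse set of directions also occur in recent work of S.~Mao on abelian Cayley high-dimensional expanders. We claim no novelty for that lemma. Lemma \ref{covering} is a simple case of Wyner's soft covering \cite{Wyner}.

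\section{The case $d=O(n^2)$}
Let $\mathcal P_d$ be the set of all distributions $P$ on $\R^d$ with finite second moments whose covariance matrix $\Gamma$ satisfies $\Gamma\preceq I$. The mean of $P$ is denoted by $\mu(P)$. Any other known positive definite bound on $\Gamma$ reduces to this one by a linear map. A test is a measurable function with values in $[0,1]$. For nonempty $A,B\subset\R^d$, the minimax risk for $H_0:\mu\in A$ against $H_1:\mu\in B$ is
$$
 \cR_n(A,B):=\inf_\psi\Big\{\sup_{P\in\mathcal P_d,\ \mu(P)\in A}\E_P[\psi]+\sup_{P\in\mathcal P_d,\ \mu(P)\in B}\E_P[1-\psi]\Big\},
$$
where $\psi=\psi(X_1,\dots,X_n)$ and the $X_i$ are i.i.d.\ with distribution $P$. Its Gaussian counterpart is
$$
 \cG_m(A,B):=\inf_\phi\Big\{\sup_{\mu\in A}\E_\mu[\phi(Y)]+\sup_{\mu\in B}\E_\mu[1-\phi(Y)]\Big\},\qquad Y\sim N(\mu,I/m).
$$
Here $m>0$ is real. If $m$ is an integer, observing $Y$ is equivalent to observing $m$ independent $N(\mu,I)$ vectors. Guessing has risk $1$. For $A=\{0\}$ we write $\cR_n(B)$ and $\cG_m(B)$.

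We first turn a Gaussian test into a statistic whose second moment is controlled by the first two moments of the data. The $k$-th derivative $\nabla^k\beta(x)$ of a function $\beta$ is regarded as a $k$-linear form and carries the Hilbert--Schmidt norm.

\begin{lemma}\label{poisson}
Let $\phi$ be a test with power function $\beta(x):=\E_x[\phi(Y)]$. Let $N$ be Poisson distributed with mean $\nu>0$ and independent of the i.i.d.\ vectors $X_1,X_2,\dots$ Put
$$
 T:=\sum_{S\subset\{1,\dots,N\}}\nu^{-|S|}\,\nabla^{|S|}\beta(0)[X_i:i\in S].
$$
If $\E[X_1]=\mu$ and $\Sigma:=\E[X_1X_1']\preceq(\nu/m)I$, then
$$
 \E[T^2]\le\beta(\mu)\qquad\text{and}\qquad\E[(1-T)^2]\le1-\beta(\mu).
$$
\end{lemma}

\begin{proof}
For every $\phi\in L^2:=L^2(N(\mu,I/m))$ we have
$$
 \beta(x)=\E_\mu\big[\phi(Y)\exp\{m\langle x-\mu,Y-\mu\rangle-m\|x-\mu\|^2/2\}\big].
$$
Hence $\beta$ is smooth, and each of its partial derivatives at $0$ is a continuous linear functional of $\phi$. In particular $T=T_\phi$ is defined for all $\phi\in L^2$. We claim that
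\begin{equation}\label{contraction}
 \E[T_\phi^2]\le\E_\mu[\phi(Y)^2].
\end{equation}
First let $\phi$, and hence $\beta$, be a polynomial. Expand $T^2$ as a sum over pairs $(S,S')$. The expected number of pairs with $|S\cap S'|=k$, $|S\setminus S'|=a$ and $|S'\setminus S|=b$ is $\nu^{k+a+b}/(k!\,a!\,b!)$. Each of them contributes the expectation
$$
 \nu^{-2k-a-b}\big\langle\nabla^{k+a}\beta(0)[\mu^{\otimes a},\cdot\,],\ \Sigma^{\otimes k}\,\nabla^{k+b}\beta(0)[\mu^{\otimes b},\cdot\,]\big\rangle .
$$
Summing over $a$ and $b$ with Taylor's formula gives
$$
 \E[T^2]=\sum_{k\ge0}\frac{\langle\nabla^k\beta(\mu),\Sigma^{\otimes k}\nabla^k\beta(\mu)\rangle}{k!\,\nu^k}
 \le\sum_{k\ge0}\frac{\|\nabla^k\beta(\mu)\|^2}{k!\,m^k}=\E_\mu[\phi(Y)^2].
$$
The last step is Parseval's identity for Hermite polynomials.

For general $\phi$ choose polynomials $\phi_j\to\phi$ in $L^2$. For each realization, $T$ involves only finitely many derivatives of $\beta$, so $T_{\phi_j}\to T_\phi$ pointwise. Fatou's lemma yields (\ref{contraction}). Finally apply (\ref{contraction}) to the tests $\phi$ and $1-\phi$. Both dominate their squares, and $T_{1-\phi}=1-T_\phi$.
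\end{proof}

Let $\tau(\nu,n)$ be the probability that a Poisson variable with mean $\nu$ exceeds $n$. Define
$$
 \psi:=\E\Big[\frac{T^2}{T^2+(1-T)^2}\,1_{\{N\le n\}}\ \Big|\ X_1,\dots,X_n\Big].
$$
This is an average over $N$ only, so $\psi$ is a test based on $X_1,\dots,X_n$. Take $\nu=(1+\rho)m$ with $\rho>0$. If $P\in\mathcal P_d$ and $\|\mu\|^2\le\rho$, then $\Sigma=\Gamma+\mu\mu'\preceq(1+\rho)I$. Since $T^2+(1-T)^2\ge1/2$, Lemma \ref{poisson} gives for all such $P$
\begin{equation}\label{local}
 \E_P[\psi]\le2\beta(\mu),\qquad\E_P[1-\psi]\le2(1-\beta(\mu))+\tau((1+\rho)m,n).
\end{equation}
The remaining alternatives are detected by their norm.

\begin{theorem}\label{upper}
For all $n\ge2$, $d\ge1$, $m>0$, $\rho>0$ and every nonempty $B\subset\R^d$,
$$
 \cR_n(B)\le2\,\cG_m(B)+\tau((1+\rho)m,n)+\frac{32\,d}{n^2\rho^2}+\frac{16}{n\rho}.
$$
\end{theorem}

\begin{proof}
The statistic $U:=\frac1{n(n-1)}\sum_{i\ne j}\langle X_i,X_j\rangle$ has mean $\|\mu\|^2$ and variance
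$$
 \frac{2\tr\Gamma^2}{n(n-1)}+\frac{4\mu'\Gamma\mu}{n}\le\frac{4d}{n^2}+\frac{4\|\mu\|^2}{n}.
$$
By Chebyshev's inequality, $\PP(U>\rho/2)\le16d/(n\rho)^2$ if $\mu=0$. Likewise $\PP(U\le\rho/2)\le16d/(n\rho)^2+16/(n\rho)$ if $\|\mu\|^2>\rho$. Use the test $\max\{\psi,1_{\{U>\rho/2\}}\}$, apply (\ref{local}) when $\|\mu\|^2\le\rho$, and take the infimum over $\phi$.
\end{proof}

The three remainder terms are small if $\rho$ is a large multiple of $1+\sqrt d/n$ and $m$ is a small multiple of $n/\rho$. Note also that $d$ enters only as a bound for $\tr\Gamma^2$. In the $l^2$-model of \cite{Ferger} this trace stays bounded, so no growth condition is needed there.

\section{Interpolation on random lines}
Throughout this section $p\ge100$ is a prime, $l\ge3$ is an integer, $\Omega:=\F^l$ and $D:=p^l$.

\begin{lemma}\label{directions}
Let $J:=\lceil3pl\log p\rceil$. There are nonzero $v_1,\dots,v_J\in\Omega$ such that for every nonzero $\xi\in\Omega$ at most $2J/p$ indices $j$ satisfy $\xi\cdot v_j=0$.
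\end{lemma}

\begin{proof}
Choose the $v_j$ independently and uniformly from $\Omega\setminus\{0\}$. For fixed $\xi\neq0$ we have $\PP(\xi\cdot v_j=0)\le1/p$. By Chernoff's bound, the requirement fails for this $\xi$ with probability at most $e^{-J/(3p)}\le p^{-l}$. There are fewer than $p^l$ such $\xi$.
\end{proof}

Fix these directions. From now on a \emph{line} is a set $x+\F v_j$. For a \emph{random line}, $x\in\Omega$ and $j\in\{1,\dots,J\}$ are independent and uniformly distributed.

Let $\cC_s$ be the $\F$-vector space of all $f:\Omega\to\F$ such that, for every $x$ and $j$, the function $z\mapsto f(x+zv_j)$ is a polynomial of degree at most $s$. This space is translation invariant. Moreover, $\cC_1$ contains all affine functions, and $fg\in\cC_{s+s'}$ whenever $f\in\cC_s$ and $g\in\cC_{s'}$.

Put $\Delta_vf(x):=f(x+v)-f(x)$. The $e$-th difference of a univariate polynomial of exact degree $e<p$ is a nonzero constant. Therefore $f\in\cC_s$ if and only if $\Delta_{v_j}^{s+1}f=0$ for all $j$. These are far more equations than unknowns. Nevertheless $\cC_s$ is large.

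\begin{lemma}\label{dimension}
For $0\le s<p$,
$$
 K_s:=\dim\cC_s\ge\Big(\frac{s+1}{4\log p}\Big)^l .
$$
\end{lemma}

\begin{proof}
Each function on $\Omega$ is given by a unique polynomial of degree less than $p$ in every variable. For a linear space $W$ of functions let $W_k$ consist of its elements of total degree at most $k$, with $W_k=\{0\}$ for $k<0$. For $0<t<1$ put
$$
 H(W):=(1-t)\sum_{k\ge0}t^k\dim W_k .
$$
Then $H(W)\le\dim W$, and the space of all functions has $H=(1+t+\dots+t^{p-1})^l$.

Let $W$ be translation invariant and $W':=\{f\in W:\Delta_v^{s+1}f=0\}$. Then $W'$ is translation invariant too. Since $\Delta_v^{s+1}$ maps $W_k$ into $W_{k-s-1}$, we have $\dim W'_k\ge\dim W_k-\dim W_{k-s-1}$. Hence $H(W')\ge(1-t^{s+1})H(W)$. Applying this to $v_1,\dots,v_J$ in turn gives
$$
 K_s\ge(1-t^{s+1})^J\Big(\frac{1-t^p}{1-t}\Big)^l .
$$
Choose $t$ with $t^{s+1}=p^{-2}$. Then $1-t\le2\log p/(s+1)$ and $1-t^p\ge1-p^{-2}$. Since $J\le4pl\log p$, also $(1-t^{s+1})^J\ge\exp(-8l\log p/p)$. The assertion follows because $(1-p^{-2})\exp(-8\log p/p)\ge1/2$ for $p\ge100$.
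\end{proof}

Point evaluations span the dual of $\cC_s$. So there is a set $\Lambda\subset\Omega$ of $K_s$ points such that restriction to $\Lambda$ is a bijection from $\cC_s$ onto $\F^\Lambda$. By translation invariance,
\begin{equation}\label{information}
 \text{restriction is a bijection from $\cC_s$ onto $\F^{\Lambda+x}$ for every $x\in\Omega$.}
\end{equation}
We say that $f$ \emph{separates} a line $L$ from a family of lines if $f=1$ on $L$ and $f=0$ on every line of the family.

\begin{lemma}\label{separation}
Let $0\le s<p$ and $\kappa:=(s+1)^2/K_s$. Fix a family of $w$ lines. The probability that no $f\in\cC_s$ separates a random line from this family is at most $w\kappa$.
\end{lemma}

\begin{proof}
For $S\subset\Omega$ let $\rk S$ be the dimension of the restriction of $\cC_s$ to $S$. Let $\overline S$ be the set of common zeros of all $f\in\cC_s$ that vanish on $S$. Then $\rk\overline S=\rk S$. By (\ref{information}), $\rk\overline S\ge|\overline S\cap(\Lambda+x)|$ for every $x$. Averaging over $x$ gives
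\begin{equation}\label{closure}
 |\overline S|/D\le\rk S/K_s .
\end{equation}

Write the random line as $L=x+\F v$ and condition on $v$. Let $S$ be the union of the sets $L'+\F v$, where $L'$ runs through the family. If $L'=x'+\F v'$ and $f\in\cC_s$, then $f(x'+z'v'+zv)$ has degree at most $s$ in each of $z'$ and $z$. Thus $\rk S\le w(s+1)^2$, and $\PP(x\in\overline S)\le w\kappa$ by (\ref{closure}).

If $x\notin\overline S$, some $f\in\cC_s$ vanishes on $S$ but not at $x$. Let $e$ be its degree on $L$. Then $\Delta_v^ef\in\cC_s$ is a nonzero constant on $L$. It still vanishes on $S$, because $S+v=S$. A scalar multiple of it separates $L$ from the family.
\end{proof}

A union bound in Lemma \ref{separation} handles about $\kappa^{-1/2}$ random lines. For fixed $p$ this falls short of $\sqrt D$ by a power of $D$. The next result removes this loss at the price of a constant factor in the degree.

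\begin{proposition}\label{interpolation}
Let $s$ and $\kappa$ be as in Lemma \ref{separation}, let $c\ge1$ be an integer and put $r:=c^2(2s+1)+1$. Let $L_1,\dots,L_n$ be independent random lines. With probability at least
$$
 1-\frac{n^2p^2}{D}-2n(n\kappa)^c
$$
the following holds: for all affine functions $a_i:L_i\to\F$, $1\le i\le n$, there is an $f\in\cC_r$ with $f=a_i$ on $L_i$ for every $i$.
\end{proposition}

\begin{proof}
Two independent random lines meet with probability at most $p^2/D$. So the lines are pairwise disjoint outside an event of probability at most $n^2p^2/D$.

We next split the lines into few classes within which separation is possible. Put $I_0:=\{1,\dots,n\}$. For $k\ge1$ let $I_k$ consist of those $i\in I_{k-1}$ for which no element of $\cC_s$ separates $L_i$ from $\{L_h:h\in I_{k-1},\,h<i\}$. By induction on $k$, this family is determined by $L_1,\dots,L_{i-1}$, so it is independent of $L_i$. Lemma \ref{separation} gives $\PP(i\in I_k)\le\kappa\,\E|I_{k-1}|$. Consequently
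$$
 \PP(I_c\ne\emptyset)\le\E|I_c|\le n(n\kappa)^c .
$$
If $I_c=\emptyset$, give the colour $k\in\{1,\dots,c\}$ to the indices in $I_{k-1}\setminus I_k$. Each line is then separated, by an element of $\cC_s$, from all earlier lines of its colour.

The same construction in reverse order has the same bound on its failure probability. It gives a second colouring, in which each line is separated from all later lines of its colour. Group the indices by their pair of colours. There are at most $c^2$ classes. Multiplying the two separating functions, we obtain for each $h$ a function $f_h\in\cC_{2s}$ that separates $L_h$ from all other lines of its class.

It remains to join the classes. Write $L_i=x_i+\F u_i$. For $i\ne h$, disjointness means that $x_h-x_i$ is not in the span of $u_i$ and $u_h$. Hence there is an affine function $b_{ih}$ on $\Omega$ with $b_{ih}=0$ on $L_i$ and $b_{ih}=1$ on $L_h$. Define
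$$
 e_i:=\prod_{\text{classes }\mathcal K}\Big(1-\sum_{h\in\mathcal K,\ h\ne i}b_{ih}f_h\Big)\in\cC_{c^2(2s+1)} .
$$
On $L_i$ every factor equals $1$. On $L_h$ with $h\ne i$, the factor belonging to the class of $h$ equals $0$. Extend each $a_i$ to an affine function on $\Omega$. Then $f:=\sum_ia_ie_i$ lies in $\cC_r$ and has the required restrictions.
\end{proof}

\section{The case $d/n^2$ tends to infinity}
We keep the notation of the last section. Identify $\mathbb C^\Omega$ with $\R^{2D}$, with inner product $\langle u,x\rangle=\operatorname{Re}\sum_y\bar u_yx_y$, and put $\omega:=e^{2\pi\mathrm i/p}$. For a line $L$ and a function $g:L\to\F$ define $X(L,g)\in\mathbb C^\Omega$ by
$$
 X(L,g)_y:=\sqrt{\frac D{2p}}\;\omega^{g(y)}\quad\text{for }y\in L,\qquad X(L,g)_y:=0\quad\text{for }y\notin L .
$$
Let $L$ be a random line and, given $L$, let $a$ be a uniformly distributed affine function on $L$. For $f:\Omega\to\F$ put
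$$
 P_f:=\text{the distribution of }X(L,f|_L),\qquad Q_f:=\text{the distribution of }X(L,f|_L+a).
$$

\begin{lemma}\label{moments}
Both $P_f$ and $Q_f$ belong to $\mathcal P_{2D}$. The mean of $Q_f$ is $0$. The mean of $P_f$ is $\mu_f:=\sqrt{p/(2D)}\,(\omega^{f(y)})_{y\in\Omega}$, so that $\|\mu_f\|^2=p/2$.
\end{lemma}

\begin{proof}
The formula for $\mu_f$ follows from $\PP(y\in L)=p/D$. Let $u\in\mathbb C^\Omega$ and expand $\bar u_y\omega^{f(y)}=\sum_\xi\alpha_\xi\,\omega^{\xi\cdot y}$. By Parseval's identity $\sum_\xi|\alpha_\xi|^2=\|u\|^2/D$. For $L=x+\F v$ and $X=X(L,f|_L)$,
$$
 \sum_y\bar u_yX_y=\sqrt{\frac{Dp}2}\sum_{\xi:\ \xi\cdot v=0}\alpha_\xi\,\omega^{\xi\cdot x}.
$$
The term $\xi=0$ is the mean. Orthogonality of the characters and Lemma \ref{directions} give
$$
 \operatorname{Var}\langle u,X\rangle\le\frac{Dp}2\sum_{\xi\ne0}|\alpha_\xi|^2\,\PP(\xi\cdot v=0)\le\|u\|^2 .
$$
Now let $X\sim Q_f$. Given $L$, the values $a(y)$, $y\in L$, are uniformly distributed and pairwise independent. Hence $\E[X]=0$ and $\E|\sum_y\bar u_yX_y|^2=\|u\|^2/2$.
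\end{proof}

Write $P^n$ for the $n$-fold product of $P$ and $\TV$ for the total variation distance. Put
$$
 \overline P_r:=\frac1{|\cC_r|}\sum_{f\in\cC_r}P_f^n,\qquad\overline Q_r:=\frac1{|\cC_r|}\sum_{f\in\cC_r}Q_f^n .
$$
An observation reveals only $r+1$ coefficients of $f$. For this reason $\overline P_r$ is close to a mixture with few components.

\begin{lemma}\label{covering}
Let $M:=p^{n(r+3)}$, and let $f_1,\dots,f_M$ be independent and uniformly distributed on $\cC_r$. Then
$$
 \E\Big[\TV\Big(\frac1M\sum_{k=1}^MP_{f_k}^n,\ \overline P_r\Big)\Big]\le\frac1{2p}.
$$
\end{lemma}

\begin{proof}
The lines $L_1,\dots,L_n$ have the same distribution under both mixtures. Given the lines, the sample is a function of an element of the linear space
\begin{equation}\label{W}
 W:=\{(f|_{L_1},\dots,f|_{L_n}):f\in\cC_r\},\qquad|W|\le p^{n(r+1)} .
\end{equation}
Under $\overline P_r$ this element is uniformly distributed on $W$. Under the other mixture it follows the empirical distribution of $M$ independent uniform elements of $W$. Each empirical frequency has variance at most $1/(M|W|)$. So the expected distance between the two conditional distributions is at most $\frac12\sqrt{|W|/M}\le1/(2p)$. Now average over the lines.
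\end{proof}

We can now prove the main result.

\begin{theorem}\label{lower}
Let $0<\gamma<1/6$ and $\delta>0$. There is a constant $C=C(\gamma,\delta)$ with the following property. For all $n\ge1$ and $d\ge Cn^2$ there is a finite set $B\subset\R^d$ such that
$$
 \cG_m(B)\le\delta\quad\text{for all }m\ge n\Big(\frac{n^2}d\Big)^{\gamma},\qquad\text{but}\qquad\cR_n(B)\ge1-\delta .
$$
The last inequality remains true if $\mathcal P_d$ is reduced to those distributions under which $\|X_1\|$ is constant and all coordinates are bounded in absolute value by $(d/n^2)^{1/6}$.
\end{theorem}

\begin{proof}
Put $q:=d/n^2$. Below, ``for large $q$'' refers to a bound that depends only on $\gamma$ and $\delta$.

\emph{Choice of the parameters.} Fix $\eta\in(0,1/6)$ with $(1/3-\eta)(1/2-2\eta)>\gamma$. By Bertrand's postulate there is a prime $p$ with $q^{1/3-\eta}\le p\le2q^{1/3-\eta}$, and $p\ge100$ for large $q$. Let $l$ be the largest integer with $2p^l\le d$. Then $D=p^l>d/(2p)$, so
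\begin{equation}\label{birthday}
 \frac{n^2p^2}D\le\frac{2p^3}q\le16\,q^{-3\eta}.
\end{equation}
For large $q$ this is less than $1$. Therefore $n<p^{(l-2)/2}$, and in particular $l\ge3$. We regard $\R^{2D}$ as a coordinate subspace of $\R^d$.

Put $s:=\lfloor p^{1/2+2\eta}\rfloor$, $c:=\lceil1/\eta\rceil$ and $r:=c^2(2s+1)+1$. Since $l\le3(l-2)$, Lemma \ref{dimension} gives for large $q$
$$
 \kappa\le\frac{(4\log p)^l}{(s+1)^{l-2}}\le\Big(\frac{(4\log p)^3}{s+1}\Big)^{l-2}\le p^{-(1/2+\eta)(l-2)} .
$$
Hence $n\kappa\le p^{-\eta(l-2)}$ and
\begin{equation}\label{colours}
 n(n\kappa)^c\le p^{-(l-2)/2}\le p^{-1/2}.
\end{equation}

\emph{No test works under the second-moment condition.} Condition on lines $L_1,\dots,L_n$ that have the property in Proposition \ref{interpolation}. Then the space $W$ in (\ref{W}) contains every tuple $(a_1,\dots,a_n)$ of affine functions. Adding an independent tuple of this kind does not change the uniform distribution on $W$. So the conditional distribution of the sample is the same under $\overline P_r$ and $\overline Q_r$. By (\ref{birthday}) and (\ref{colours}),
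$$
 \TV(\overline P_r,\overline Q_r)\le16\,q^{-3\eta}+2p^{-1/2}.
$$
By Lemma \ref{covering} we can therefore fix $f_1,\dots,f_M\in\cC_r$, with $M=p^{n(r+3)}$, such that for large $q$
$$
 \TV\Big(\frac1M\sum_{k=1}^MP_{f_k}^n,\ \overline Q_r\Big)\le16\,q^{-3\eta}+2p^{-1/2}+\frac1{2p}\le\delta .
$$
Let $B:=\{\mu_{f_1},\dots,\mu_{f_M}\}$. By Lemma \ref{moments}, the first mixture consists of alternatives and the second of null distributions. The two averaged error probabilities of any test add up to at least $1-\delta$. Thus $\cR_n(B)\ge1-\delta$.

\emph{A test for Gaussian data.} Reject if $\max_{\mu\in B}\langle\mu,Y\rangle>p/4$. For $\mu\in B$ the variable $\langle\mu,Y\rangle$ is normal with variance $p/(2m)$. Its mean is $0$ under $H_0$ and $p/2$ under the alternative $\mu$. It follows that
$$
 \cG_m(B)\le(M+1)e^{-mp/16}.
$$
The right side is at most $2/M$ as soon as
$$
 m\ge\frac{32\log M}p=n\,\frac{32(r+3)\log p}p .
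$$
Here $32(r+3)\log p/p\le C_\eta\,p^{-(1/2-2\eta)}\log p$ with a constant $C_\eta$ depending only on $\eta$. By the choice of $\eta$, this is at most $q^{-\gamma}$ for large $q$. Also $2/M\le\delta$ for large $q$.

\emph{Bounded observations.} All vectors $X(L,g)$ have norm $\sqrt{D/2}$. Apply the unitary Fourier transform of $\mathbb C^\Omega$ to the observations and to $B$. It is an orthogonal map of $\R^{2D}$, so none of the above conclusions is affected. Each transformed coordinate has modulus at most $D^{-1/2}\,p\,\sqrt{D/(2p)}=\sqrt{p/2}\le q^{1/6}$.
\end{proof}

Theorems \ref{upper} and \ref{lower} together identify the critical dimension.

\begin{corollary}\label{critical}(\textbf{The critical dimension is $n^2$})
For a sequence of dimensions $d_n$ the following statements are equivalent.
\begin{itemize}
\item[(1)] $d_n=O(n^2)$.
\item[(2)] For all nonempty $B_n\subset\R^{d_n}$ and all $m_n=o(n)$, $\cG_{m_n}(B_n)\to0$ implies $\cR_n(B_n)\to0$.
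\end{itemize}
If $d_n=o(n^2)$, the implication in (2) holds even for $m_n=(1-\epsilon)n$, with any fixed $\epsilon\in(0,1)$. If $d_n/n^2\to\infty$, there are $B_n$ and $m_n=o(n)$ with $\cG_{m_n}(B_n)\to0$ and $\cR_n(B_n)\to1$.
\end{corollary}

\begin{proof}
Assume (1) and let $m_n=o(n)$. Apply Theorem \ref{upper} with $\rho_n:=\sqrt{n/m_n}\to\infty$. By Markov's inequality $\tau((1+\rho_n)m_n,n)\le(1+\rho_n)m_n/n\to0$. The other two remainder terms vanish as well, which gives (2).

If $d_n=o(n^2)$ and $m_n=(1-\epsilon)n$, take $\rho=\epsilon$ and use $\tau((1-\epsilon^2)n,n)\to0$.

If $d_n/n^2\to\infty$, apply Theorem \ref{lower} with $\gamma=1/7$ and with $\delta_n\to0$ so slowly that eventually $d_n\ge C(1/7,\delta_n)n^2$. This proves the last assertion. If (1) fails, do the same along a subsequence on which $d_n/n^2\to\infty$. For the other $n$ let $m_n=\sqrt n$ and let $B_n$ consist of one unit vector. Then (2) fails.
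\end{proof}

\section{The case of a composite null hypothesis}
Under $H_0:\mu=0$ the norm test confines the problem to a ball around a known point. For a composite null hypothesis the centre of this ball has to be estimated, which takes about $d$ observations instead of $\sqrt d$. Up to a factor $n^{o(1)}$ in the dimension, this cannot be avoided.

\begin{theorem}\label{composite}
Let $0<\epsilon<1$.
\begin{itemize}
\item[(1)] Suppose that $d_n=O(n)$ and $m_n=o(n)$, or that $d_n=o(n)$ and $m_n=(1-\epsilon)n$. Then for all nonempty $A_n,B_n\subset\R^{d_n}$, $\cG_{m_n}(A_n,B_n)\to0$ implies $\cR_n(A_n,B_n)\to0$.
\item[(2)] There is a $\gamma=\gamma(\epsilon)>0$ such that, whenever $d_n\ge n^{1+\epsilon}$, there are finite sets $A_n,B_n\subset\R^{d_n}$ with
$$
 \cG_{n^{1-\gamma}}(A_n,B_n)\to0\qquad\text{and}\qquad\cR_n(A_n,B_n)\to1 .
$$
\end{itemize}
\end{theorem}

\begin{proof}
(1) Let $Z$ be the mean of the first $k$ observations. By Markov's inequality, $\PP(\|Z-\mu\|^2>\rho)\le d/(k\rho)$. Given $Z$, apply (\ref{local}) to the observations $X_i-Z$, $i>k$, and to the test $\phi(\cdot+Z)$, whose power at $\mu-Z$ is $\beta(\mu)$. This yields
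$$
 \cR_n(A,B)\le2\,\cG_m(A,B)+\tau((1+\rho)m,n-k)+\frac{2d}{k\rho}.
$$
In the first case take $k=\lfloor n/2\rfloor$ and $\rho=\sqrt{n/m_n}$. In the second take $k=\lfloor\epsilon n/4\rfloor$ and $\rho=\epsilon/2$.

(2) Fix $l\ge3$ with $2/(l-2)<\epsilon$ and put $\gamma:=1/l^2$. Choose a prime $p$ with $n^{1/(l-2)}\le p\le2n^{1/(l-2)}$. Let $s:=\lfloor p^{1-1/l}\rfloor$ and $M:=p^{n(s+3)}$. For large $n$ we have $p\ge100$ and $2p^l\le d_n$, and Lemma \ref{dimension} gives
\begin{equation}\label{large}
 K_s\ge\frac{p^{l-1}}{(4\log p)^l}\ge\frac{np}{(4\log p)^l}\ge32\log M .
\end{equation}

Let $f$ and $g$ be independent and uniformly distributed on $\cC_s$. Then $\|\mu_f-\mu_g\|^2=p(1-V)$, where
$$
 V:=\frac1D\sum_{y\in\Omega}\operatorname{Re}\omega^{f(y)-g(y)}=\frac1D\sum_{x\in\Omega}V_x,\qquad V_x:=\frac1{K_s}\sum_{y\in\Lambda+x}\operatorname{Re}\omega^{f(y)-g(y)} .
$$
By (\ref{information}), each $V_x$ is an average of $K_s$ independent centred variables with values in $[-1,1]$. Jensen's inequality and Hoeffding's lemma give $\E[e^{\lambda V}]\le e^{\lambda^2/(2K_s)}$ for all $\lambda$. With (\ref{large}) we obtain
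$$
 \PP(\|\mu_f-\mu_g\|^2<p/2)\le e^{-K_s/8}\le M^{-4}.
$$

Now draw $f_1,\dots,f_M,g_1,\dots,g_M$ independently and uniformly from $\cC_s$. Let $F$ be the event that $\|\mu_{f_j}-\mu_{g_k}\|^2<p/2$ for some $j$ and $k$. Then $\PP(F)\le M^{-2}$. Lemma \ref{covering} with $r=s$ and the triangle inequality give
$$
 \E\Big[1_F+\TV\Big(\frac1M\sum_kP_{f_k}^n,\ \frac1M\sum_kP_{g_k}^n\Big)\Big]\le\frac1{M^2}+\frac1p\le\frac2p .
$$
Fix a realization for which the quantity in brackets is at most $2/p$. In particular, $F$ does not occur. Put $A_n:=\{\mu_{f_k}:k\le M\}$ and $B_n:=\{\mu_{g_k}:k\le M\}$. Then $\cR_n(A_n,B_n)\ge1-2/p\to1$.

In the Gaussian model, decide for the set that is closer to $Y$. Points of $A_n$ and $B_n$ are at squared distance at least $p/2$, so $\cG_m(A_n,B_n)\le2Me^{-mp/16}$. This is at most $2/M$ if $m\ge32\log M/p$. Finally,
$$
 \frac{32\log M}p=O\big(n^{1-1/(l(l-2))}\log n\big)=o(n^{1-\gamma}).\qedhere
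$$
\end{proof}

Two quantitative questions remain open. Above the threshold, the worst-case factor lost for $H_0:\mu=0$ lies between $(d/n^2)^{1/6-o(1)}$ and a multiple of $(d/n^2)^{1/2}$, and we do not know the exact exponent. For composite null hypotheses we do not know whether $d/n\to\infty$ already forces an unbounded loss.

\end{document}
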